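# Streaming Submodular Maximization Beyond the Black Box: When Must the Evaluation Set Be Stored?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many points must be remembered to summarize a stream, if the summary is judged on that same stream? With a black-box monotone submodular objective, one pass and memory independent of the data size $n$ suffice. Objectives such as exemplar-based clustering, however, average over all the data, and the standard remedy is to store an evaluation set that grows with $n$. We determine when this is necessary. Suppose that we select $k$ points and the normalized optimum is at least $\varepsilon$. In arbitrary order, a constant-factor approximation needs $\Omega(n)$ stored points in one pass and $\Theta((k/\varepsilon)\log n)$ in two. Our main lower bound shows that $O(\log n)$ passes are no better than two, even with $n^{\Omega(1)}$ additional bits of memory. In random order no evaluation set is needed. We give a one-pass algorithm that stores $O(k/\varepsilon)$ points, which is optimal, and whose ratio approaches $1-1/e$ for large $k$.

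**Keywords:** Decomposable submodular functions; Streaming algorithms; Communication complexity

## 1. INTRODUCTION

A good summary represents all the data. Its utility is therefore often an average, over all points, of how well each point is represented. Every point then plays two roles: it is a *candidate* for the summary, and a *client* that judges other candidates. A streaming algorithm can learn a client's opinion of a candidate only while both are in memory.

Badanidiyuru, Mirzasoleiman, Karbasi and Krause [6] met this difficulty when they introduced SIEVE-STREAMING. Given a black box for the objective, their algorithm makes one pass with memory independent of $n$. For objectives defined by the data, their Section 6 gives up both properties. It spends a first pass collecting an evaluation set of $O(k^3\varepsilon^{-2}\log n)$ points, and it offers a one-pass variant only as a heuristic.

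We ask whether either loss is necessary. One might expect extra passes to remove the dependence on $n$. Each pass can use fresh clients, and it can evaluate every stored candidate exactly.

In this paper, we show that the answer depends on the order of the stream. In arbitrary order both losses are unavoidable. A uniform sample of the right size is optimal, up to a constant factor, among all algorithms with $O(\log n)$ passes. In random order both losses disappear. Our algorithm AUDITION-STREAMING stores candidates instead of clients and lets later arrivals judge them.

## 2. BACKGROUND AND RELATED WORK

**Streaming with a black box.** Kazemi et al. [11] reduced the memory of SIEVE-STREAMING to $O(k)$ for fixed accuracy. Feldman et al. [9] showed that its ratio $1/2$ is optimal in arbitrary order. In random order, ratio $1-1/e-\delta$ is attainable with $O(k)$ points [2, 14], and $1-1/e$ cannot be beaten [14]. These algorithms evaluate the objective exactly. Running them on an evaluation set brings back the dependence on $n$.

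**Clustering and sampling.** Coresets for metric $k$-median need $\Omega(k\log n)$ points [7, 8]. Those bounds concern one weighted set that must evaluate every solution. They do not constrain an algorithm that replaces its clients and only has to find one good solution. Lang [13] approximates the $k$-median *loss* within a constant factor using $O(k)$ points in random order. This relies on the triangle inequality and gives no guarantee for the utility studied here. Assadi and Wang [4] find the most biased coin in a stream while storing one coin, using tests that stop early. We borrow that idea. In their model, samples are available on demand, whereas each of our samples is a further arrival that must itself be tested.

**Communication complexity.** An algorithm that holds a few clients per pass resembles a bounded collusion protocol [12]. Our hard problem is a gap version of set disjointness. Known bounds for such problems, such as [10], concern players with disjoint inputs, while our passes can share clients. Number-on-forehead bounds [15, 17] allow overlap but have no gap. We combine the Cauchy–Schwarz argument of Babai, Nisan and Szegedy [5], applied along an arbitrary set system as in [3], with the polynomial method of Razborov [16] and Sherstov [17].

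## 3. STREAMING WITH A DATA-DEFINED OBJECTIVE

Each point $e$ of a ground set $V$ of size $n$ carries a monotone submodular function $f_e:2^V\to[0,1]$ with $f_e(\emptyset)=0$. The objective and its optimum are

$$f(S)=\frac1n\sum_{e\in V}f_e(S),\qquad \mathrm{OPT}=\max_{|S|\le k}f(S).$$

We write $\Delta(u|S)=f(S\cup\{u\})-f(S)$, and $\Delta_e(u|S)$ for the same quantity under $f_e$.

An algorithm knows $n$ and may be randomized. It has three resources:

- It makes $p$ *passes* over the stream.
- It holds at most $s$ *points*, including the current arrival, and knows their positions. It may query $f_e(S)$ only while it holds $e$ and all of $S$.
- It carries $B\ge1$ further *bits* from one arrival to the next.

As in [4, 6], points are opaque objects accessed through an oracle. Our lower bounds allow unlimited computation, and they allow the output to name points that are no longer held. Our algorithms keep $O(1)$ numbers per memory slot.

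An algorithm is an *$\alpha$-approximation at scale $\varepsilon$* if its output satisfies $|S|\le k$ and $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}$ whenever $\mathrm{OPT}\ge\varepsilon$. The additive guarantee of [6] implies one of this form. Throughout,

$$0<\varepsilon\le 1/4,\qquad K:=k/\varepsilon\le n^{1/300}.$$

The parameters $\alpha\in(0,1]$ and $\delta\in(0,1/10]$ are constants, $n$ is sufficiently large, and $\log$ is to base 2.

| | order | passes | ratio | stored points |
|---|---|---|---|---|
| Sieve with reservoir [6] | arbitrary | 2 | $1/2-\delta$ | $O(kK^2\log n)$ |
| Proposition 6.1 | arbitrary | 1 | any constant | $\Omega(n)$ |
| Proposition 6.2 | arbitrary | 2 | $1/2-\delta$ | $O(K\log n)$ |
| **Theorem 6.3** | arbitrary | $O(\log n)$ | any constant | $\Omega(K\log n)$ |
| **Theorem 5.2** | random | 1 | $1-1/e-\delta$ | $O(K)$ |
| Proposition 5.3 | random | 1 | any constant | $\Omega(K)$ |

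Table 1: Memory at scale $\varepsilon$, with $K=k/\varepsilon$. Theorem 6.3 allows $n^{1/200}$ extra bits. For $k$ below a constant depending on $\delta$, the ratio in Theorem 5.2 is $1/2-\delta$.

## 4. APPLICATION: EXEMPLAR-BASED CLUSTERING

Given dissimilarities $d(\cdot,\cdot)\in[0,1]$ and an auxiliary point $e_0$, the clustering utility of [6] has

$$f_e(S)=d(e,e_0)-\min_{u\in S\cup\{e_0\}}d(e,u).$$

All our lower bounds hold for this objective on very simple metrics. Take a graph on $V$. Place adjacent points at distance $1/2$, and all other pairs of distinct points, including those with $e_0$, at distance 1. Oracle queries then reveal only edges between held points. If $\Gamma(S)$ is the set of neighbors of $S$ and $|S|\le k$, then

$$\frac{|\Gamma(S)|}{2n}\le f(S)\le\frac{|\Gamma(S)|}{2n}+\frac kn. \tag{1}$$

Put $\theta=4\varepsilon/k$. Suppose that $k$ points are each joined to each of $(1-o(1))n$ others independently with probability $\theta$. Since $1-e^{-4\varepsilon}>2.5\varepsilon$, a Chernoff bound gives

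$$\mathrm{OPT}\ge\varepsilon\quad\text{with probability }1-e^{-\Omega(\varepsilon n)}. \tag{2}$$

## 5. THE AUDITION-STREAMING ALGORITHM

In this section the order is uniformly random. We first show how to test candidates against a given price, and then how to set the price.

### 5.1 Later arrivals can judge earlier ones

Let $v\in[\varepsilon,1]$ be a guess of OPT. Useful marginal gains are of order $v/k$. Certifying a candidate reliably takes a number of clients that grows with $n$. Dismissing a poor one takes only $O(k/v)$ clients on average. Since almost all candidates are dismissed, $O(k/v)$ slots should keep up with the stream.

Set

$$\gamma=\frac{\delta v}{k},\quad h=\frac{\ln(1/\delta)}{\delta^2},\quad m=\Big\lceil\frac{3h}{\delta\gamma}\Big\rceil,\quad W=\lceil n^{1/20}\rceil,\quad M=\lceil n^{3/4}\rceil .$$

Following [2, 14], we cut the stream into $M$ *epochs* with multinomially distributed lengths, drawn one at a time. Each point then lies in an independent uniform epoch, and each epoch is in uniform order. In each epoch, Algorithm 1 looks for one point whose gain exceeds a price $\tau\in[0,\gamma/\delta^2]$.

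**Algorithm 1** AUDITION$(S,\tau)$, on an epoch $e_1,\dots,e_\ell$

1. If $\ell\le W$, return nothing.
2. If $\sum_{t=2}^{W+1}\Delta_{e_t}(e_1|S)\ge(\tau+\gamma)W$, return $e_1$.
3. Start with an empty pool. For $t=W+2,\dots,\ell$:
   - For each $u$ in the pool, add 1 to its age and $\Delta_{e_t}(u|S)$ to its score.
   - Drop each $u$ with $\mathrm{score}(u)<(\tau+4\gamma)\,\mathrm{age}(u)-h$.
   - If a remaining $u$ has age $W$, return $u$.
   - If the pool has fewer than $m$ points, add $e_t$ with age and score 0.

After a return, the rest of the epoch is skipped. We call $e_1$ the *scout*, and the sum in line 2 its score. The scout faces a lower bar and is never dropped early. Borderline points could clog the pool, but if they are common, one of them soon becomes a scout and is accepted.

A *run* starts from $S_0=\emptyset$. In epoch $i$ it calls AUDITION$(S_{i-1},\tau_i)$ and adds the returned point, if any, to obtain $S_i$. It stops once it has $k$ points. The price $\tau_i$ may be any function of what the earlier epochs returned. A point $o$ is *strong at $i$* if the run has not stopped and $\Delta(o|S_{i-1})\ge\tau_i+6\gamma$.

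**LEMMA 5.1.** *Fix $o\in V$ and let $J$ be its epoch.*

*(a) The probability that $o$ is strong at $J$ and is not returned is at most $4\delta$.*

*(b) Let $X_i\in[0,1]$ be a function of what the epochs before $i$ returned, equal to zero unless $o$ is strong at $i$. Then*

$$\mathbb E\big[X_J\mathbf 1\{o\text{ is returned}\}\big]\ge\frac{1-3\delta}{M}\sum_{i=1}^M\mathbb E X_i-O(n^{-1/5}).$$

Part (b) adapts an observation of [2, 14], that a rejected point leaves no trace. Here a rejected point does act as a client and may occupy a slot, so this needs proof.

### 5.2 Setting the price: the final algorithm

A constant price gives the sieve of [6]. To do better, we raise the price after each acceptance and let it decay otherwise, so that the budget is spent evenly. This is the dual update used in online allocation [1].

**Algorithm 2** AUDITION-STREAMING

1. For each $v=\varepsilon(1+\delta)^j\le1$, $j=0,1,\dots$, carry out a run in parallel.
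   - If $k<\delta^{-4}$, use the constant price $v/(2k)$.
   - Otherwise let $r=(1-6\delta)/M$ and $\tau_1=0$. Let $A_i$ indicate that epoch $i$ returns a point. Set $\tau_{i+1}$ to $\tau_i+\gamma(A_i-rk)$, clipped to $[0,\gamma/\delta^2]$.
2. Output the solution whose points have the largest total score.

**THEOREM 5.2.** *In random order,* AUDITION-STREAMING *has the following guarantees.*

- *It makes one pass, holds $O(K\delta^{-5}\log(1/\delta))$ points, and makes that many queries per arrival.*
- *At scale $\varepsilon$, it is a $(1-1/e-O(\delta))$-approximation if $k\ge\delta^{-4}$, and a $(1/2-O(\delta))$-approximation otherwise.*

**PROPOSITION 5.3.** *Every one-pass $\alpha$-approximation at scale $\varepsilon$ in random order has $s\ge\alpha K/40$, for any $B$.*

## 6. BEYOND RANDOM ORDER

### 6.1 A second pass helps

We begin with two simple facts. The first rules out a worst-case guarantee for the one-pass heuristic of [6]. The second is the algorithm of [6] with a sharper, routine sampling bound.

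**PROPOSITION 6.1.** *Every one-pass $\alpha$-approximation at scale $\varepsilon$ in arbitrary order has $s\ge\alpha n/3$, for any $B$.*

**PROPOSITION 6.2.** *In arbitrary order, two passes and $O(K\delta^{-2}\log n)$ points give a $(1/2-O(\delta))$-approximation at scale $\varepsilon$.*

### 6.2 Logarithmically many passes do not

**THEOREM 6.3.** *For every $\alpha$ there is $c>0$ such that every $\alpha$-approximation at scale $\varepsilon$ in arbitrary order with $B\le n^{1/200}$ satisfies*

$$s\ge \frac{c\,K\log n}{1+p/\log n}.$$

**The instance.** Let $T=\lfloor(\log n)/20\rfloor$ and $N=2^{9T}$, and let $D$ be a constant. The graph is bipartite. Its $n-N$ clients arrive first and its $N$ candidates arrive last.

Each candidate has a *key* $y\in\{0,1\}^T$ and a random *wiring*. Independently for each client, the wiring assigns it a uniform $D$-tuple from $[T]^D$ with probability $\theta$, and nothing otherwise. The client is adjacent to the candidate if it received a tuple and $y$ equals 1 on all coordinates in that tuple. Given $y$, the edges are thus independent with probability $\theta(|y|/T)^D$, where $|y|$ is the number of ones.

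Let $\mu$ be the product distribution in which each key bit is 1 with probability $2^{-8}$. Let $H=\{y:|y|\ge7T/8\}$, and let $\nu$ be $\mu$ conditioned on $y\notin H$. Keys are drawn independently from

$$\rho_z(y)=(1-z)\,\nu(y)+z\,\mathbf 1\{y=1^T\}.$$

Candidates with key $1^T$ are *planted*. For large $D$, only they are useful.

**The idea.** The probability of outputting a planted candidate is a polynomial in $z$ that vanishes at 0. We show that, to an algorithm holding few clients, $\rho_z$ behaves almost like a probability distribution even for small *complex* $z$. This forces the polynomial to grow slowly.

**LEMMA 6.4.** *Let $c_1=2^{-40D}/(4eD)$, and let $Q_1,\dots,Q_T$ be sets of at most $c_1T/\theta$ clients each. Fix $N'\le N$ candidates, and let $\chi_l\in[0,1]$ be any function of the edges between them and $Q_l$. For every complex $z$ with $|z|\le z_0:=2^{-8T-1}$,*

$$\Big|\sum_{y_1,\dots,y_{N'}}\ \prod_{j}\rho_z(y_j)\ \mathbb E_{\mathrm{wirings}}\prod_{l=1}^T\chi_l\Big|\le e^7 .$$

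The same instances give a bound for the clustering loss.

**COROLLARY 6.5.** *Fix $\beta<2$. Suppose an algorithm with $O(\log n)$ passes and $B\le n^{1/200}$ finds, with probability $2/3$, $k$ input points that are a $\beta$-approximation for metric $k$-median. Then it holds $\Omega(k\log n)$ points.*

The factor 2 cannot be improved in general. For $k=1$, a single random point is a 2-approximation in expectation.

### 6.3 Many more passes help little

**THEOREM 6.6.** *Let $\Lambda=pBK\log n$ and suppose $\Lambda\le2^{\sqrt{\log n}}$. Every $\alpha$-approximation at scale $\varepsilon$ in arbitrary order has $s\ge cK\log n/\log\Lambda$, where $c>0$ depends only on $\alpha$.*

Thus, for polylogarithmic $K$ and $B$, polylogarithmically many passes save at most a factor $O(\log\log n)$.

## 7. CONCLUSIONS

When the data define the objective, one pass with memory independent of $n$ is possible in random order and impossible in arbitrary order. In arbitrary order, the evaluation set proposed in [6], suitably sized, is optimal for up to $O(\log n)$ passes.

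Our results are asymptotic, and we report no experiments. The lower bounds concern oracle access to points, and they do not address points given by low-dimensional coordinates. We have not proved that $\Omega(K\log n)$ persists for polynomially many passes, nor obtained the ratio $1-1/e$ for small $k$.

## APPENDIX

### A. Random order

Call a set of points *accurate* if, for all $u$ and all $|S|\le k$, its average of $\Delta_e(u|S)$ is within $\delta/(2K)$ of $\Delta(u|S)$. Note that $\delta/(2K)\le\gamma/2$.

Let $\mathcal G$ be the event that the following hold in the stream, and also after deleting any one point:

- Every epoch has between $n^{1/4}/2$ and $2n^{1/4}$ points.
- Every stretch of at least $W$ consecutive points is accurate.

There are at most $(n+1)^{k+1}$ pairs $(u,S)$, and $W/K^2\ge kn^{1/25}$. Hence Chernoff's bound and Hoeffding's bound for sampling without replacement give $\Pr(\mathcal G)=1-n^{-\omega(1)}$. Also $h\le\gamma W$. So on $\mathcal G$, every returned point has marginal gain at least its price.

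**Proof of Lemma 5.1.** The *shadow run* is the run on the stream with $o$ deleted and all other points in their original epochs. We mark its quantities with primes. It is independent of $J$ and agrees with the real run before epoch $J$.

*Step 1: the epoch of $o$ is usually quiet.* Call epoch $i$ *live* if the shadow run has not stopped and the epoch contains some $u\ne o$ with $\Delta(u|S'_{i-1})\ge\tau'_i+2\gamma$. Given the contents of all epochs and the order within earlier ones, the scout of epoch $i$ is uniform in that epoch. On $\mathcal G$, a scout with such a gain is returned. At most $k$ points are ever returned, so the expected number of live epochs is at most $2kn^{1/4}+o(1)$.

Let $\mathcal B$ be the event that at least one of the following occurs:

- $\mathcal G$ fails.
- Epoch $J$ is live.
- The shadow run returns a point in epoch $J$.
- The point $o$ is among the first $W+1$ or the last $W$ points of its epoch.

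Then $\Pr(\mathcal B)=O(kn^{1/4}/M+W/n^{1/4})=O(n^{-1/5})$.

*Step 2: outside $\mathcal B$, a rejected $o$ leaves no trace.* The scout of epoch $J$ gets the same score in both runs, so it is not returned. Any other $u\neq o$ reaching age $W$ has score at most $(\tau_J+2.5\gamma)W$ and is dropped. So the real epoch returns $o$ or nothing. In the first case $o$ is never strong again. In the second case the two runs agree to the end. Thus $X_i\le X'_i$ for all $i$ outside $\mathcal B$. Since $X_J=X'_J$ always,

$$\mathbb E X_J=\frac1M\sum_i\mathbb E X_i'\ge\frac1M\sum_i\mathbb E X_i-\Pr(\mathcal B). \tag{3}$$

*Step 3: a strong $o$ is usually admitted and survives.* Condition on $J$, on the contents of all epochs, and on the order within earlier epochs. This fixes $X_J$ and $\tau=\tau_J$. Let $U$ be epoch $J$ without $o$. Assume that $o$ is strong. Assume also that the epoch is not live, that $U$ is accurate, and that $|U|\ge n^{1/4}/2$, since otherwise $\mathcal B$ occurs.

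The order of $U$ is uniform, and $o$ is inserted into a uniform gap. Given a point and its position, the next $W$ points of $U$ (or as many as remain) are within total variation distance $(W+1)^2/|U|$ of independent uniform samples from $U$.

Give every point of $U$ an imaginary trial under the dropping rule, in the order without $o$ and ignoring the pool's capacity. Put $Z=\mathrm{score}-(\tau+4\gamma)\,\mathrm{age}$. With independent samples, $Z$ has drift at most $-\gamma$. It ends at a value of at least $-2h$, because $\tau+4\gamma\le2/\delta\le h$. By optional stopping, the expected duration is at most $2h/\gamma$. Removing the independence adds at most $W(W+1)^2/|U|=o(1)$.

So the expected number of imaginary trials running at a uniform gap is at most $3h/\gamma$. They include the whole real pool just before $o$ arrives. By Markov's inequality, $o$ finds the pool full with probability at most $\delta$.

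Now consider the trial of $o$ with independent samples. Its score increments $Y\in[0,1]$ have mean at least $\tau+5\gamma$. Put $\lambda=\delta^2$. Since $\tau+5\gamma\le2\gamma/\lambda$,

$$\mathbb E e^{-\lambda Y}\le e^{-\lambda(1-\lambda/2)(\tau+5\gamma)}\le e^{-\lambda(\tau+4\gamma)}.$$

Hence $e^{-\lambda Z}$ is a supermartingale, and $o$ is dropped with probability at most $e^{-\lambda h}=\delta$. Removing the independence adds $o(1)$.

Outside $\mathcal B$, if $o$ is admitted and not dropped, then it is returned. Therefore

$$\mathbb E\big[X_J\mathbf 1\{o\text{ is not returned}\}\big]\le3\delta\,\mathbb E X_J+\Pr(\mathcal B).$$

Taking $X_i$ to be the indicator of being strong gives (a). Combining with (3) gives (b). □

**Proof of Theorem 5.2.** Each run holds at most $m+k+1$ points. Summing over the geometric sequence of guesses gives the resource bounds. On $\mathcal G$, a solution's total score divided by $W$ is within $\delta\varepsilon/2$ of its value. It therefore suffices to analyze the run with $v\le\mathrm{OPT}\le(1+\delta)v$. Let $S^*$ be optimal. The pathwise statements below hold on $\mathcal G$, whose complement changes the expectations by $o(\varepsilon)$.

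*Case $k<\delta^{-4}$.* Order $S^*$, and give each element a weight equal to its marginal gain over its predecessors. Let $Y$ be the total weight of the elements that are strong in their own epoch but not returned. Lemma 5.1(a) gives $\mathbb EY\le4\delta\,\mathrm{OPT}$. By submodularity, the other elements of $S^*$ have joint value at least $\mathrm{OPT}-Y$.

If the final set $S$ has $k$ points, then $f(S)\ge v/2$. Otherwise each of those other elements has gain at most $v/(2k)+6\gamma$ over $S$, so $f(S)\ge\mathrm{OPT}-Y-v/2-6\delta v$. In both cases $f(S)\ge(1/2-6\delta)\mathrm{OPT}-Y$.

*Case $k\ge\delta^{-4}$.* We first show that the run never reaches $k$ points. The price is clipped from above only after an acceptance at a price of at least $\gamma/\delta^2-\gamma\ge v/(2\delta k)$. Since $\mathrm{OPT}\le2v$, this happens at most $4\delta k$ times, and each clipping removes at most $\gamma$. After $k$ acceptances the price would be at least

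$$\gamma(k-rkM-4\delta k)=2\delta k\gamma>\gamma/\delta^2,$$

which is impossible.

Put $g_i(o)=\max\{0,\Delta(o|S_{i-1})-\tau_i-6\gamma\}$. Then

$$f(S_i)-f(S_{i-1})\ge\tau_iA_i+\sum_{o\in S^*}g_i(o)\mathbf 1\{\text{epoch }i\text{ returns }o\},$$

and by submodularity

$$\sum_{o\in S^*}g_i(o)\ge\mathrm{OPT}-f(S_{i-1})-k\tau_i-6\delta v .$$

Multiply the first inequality by $w_i=(1-r)^{M-i}$ and sum over $i$. Apply Lemma 5.1(b) to each $o\in S^*$, with $X_i=w_ig_i(o)$ as long as the run has not stopped. Using $(1-3\delta)/M\ge r$ and $kn^{-1/5}=o(\varepsilon)$, we get

$$\mathbb E\sum_iw_i\big(f(S_i)-(1-r)f(S_{i-1})\big)\ge r\sum_iw_i(\mathrm{OPT}-6\delta v)+\mathbb E\sum_iw_i\tau_i(A_i-rk)-o(\varepsilon).$$

The left side telescopes to $\mathbb Ef(S_M)$. Also $r\sum_iw_i=1-(1-r)^M\ge1-e^{-(1-6\delta)}$. For the last sum, clipping does not increase absolute values, so

$$\tau_i(A_i-rk)\ge\frac{\tau_{i+1}^2-\tau_i^2}{2\gamma}-\frac\gamma2(A_i-rk)^2 .$$

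The weights increase to 1, so summation by parts gives $\sum_iw_i(\tau_{i+1}^2-\tau_i^2)\ge-\gamma^2/\delta^4\ge-\gamma^2k$. Moreover $\sum_i(A_i-rk)^2\le k+k^2/M\le2k$. The last sum is thus at least $-2\gamma k=-2\delta v$, and the claim follows. □

**Proof of Proposition 5.3.** Choose $k$ hubs independently and uniformly from $V$. Join each hub to each other point independently with probability $\theta$, forming $k$ stars. By (2), $\mathrm{OPT}\ge\varepsilon$ with probability $1-o(1)$.

Fix the order and the algorithm's coins, and run it on the graph without star $i$. At most $ns$ pairs are ever held together. Star $i$ is independent of this run. It contains one of these pairs with probability at most $2s\theta$, and its hub is output with probability at most $k/n$. If neither happens, the real run is identical and omits hub $i$.

Except with probability $o(\varepsilon)$, all stars have at most $2\theta n$ leaves. So (1) gives $\mathbb Ef(S)\le k\theta\cdot2s\theta+o(\varepsilon)=32\varepsilon s/K+o(\varepsilon)$. This must be at least $(\alpha-o(1))\varepsilon$. □

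### B. Arbitrary order

**Proof of Proposition 6.1.** Join a uniform one of the first $\lfloor n/2\rfloor$ points to all of the last $\lceil n/2\rceil$. Then $\mathrm{OPT}\ge1/4$. On the empty graph, at most $s+k$ points are held at the midpoint or output. If the hub is not among them, the real run is identical and $f(S)\le(k+1)/n$. Hence $\alpha\le2s/n+o(1)$. □

**Proof of Proposition 6.2.** In the first pass, store $q=O(K\delta^{-2}\log n)$ independent uniform points. Fix $S$ with $|S|\le k$. Since $f(S)\le\mathrm{OPT}$, the sample average misses $f(S)$ by more than $\delta\,\mathrm{OPT}$ with probability at most $2e^{-\delta^2q\varepsilon/3}$. Take a union bound over $S$. In the second pass, run SIEVE-STREAMING on the sample average. It attains ratio $1/2-\delta$ with $O(k\log(2k)/\delta)$ points [6, Theorem 5.3]. □

**Proof of Lemma 6.4.** *Step 1: doubling.* Let $Y=(Y_i)$ have independent coordinates. For $l=1,\dots,T$, let $\chi_l\in[0,1]$ depend only on the coordinates in a set $I_l$. For $\omega\in\{0,1\}^T$, form $Y^\omega$ from independent copies of the coordinates, where the copy used for $Y_i$ is indexed by $(\omega_l: i\notin I_l)$. For a complex function $F$, let $F_\omega$ be $F(Y^\omega)$, conjugated if $\omega$ has an odd number of ones. With $R=2^T$,

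$$\Big|\mathbb E\,F\prod_l\chi_l\Big|^{R}\le\mathbb E\prod_\omega F_\omega . \tag{4}$$

To see this, condition on the coordinates in $I_1$ and apply Cauchy–Schwarz. This bounds $|\mathbb EF\prod_l\chi_l|^2$ by

$$\mathbb E\,F(Y)\overline{F(Y')}\prod_{l\ge2}\chi_l(Y)\chi_l(Y'),$$

where $Y'$ resamples the coordinates outside $I_1$. This expression is nonnegative and has the original form with one fewer $\chi$. Induction gives (4).

Let $\varphi=\rho_z/\mu$. For a wiring $a$, let $I_l(a)\subseteq[T]$ be the union of the tuples that it assigns to $Q_l$. Given the wirings, $\chi_l$ depends only on these bits of each key. Apply (4) to $F=\prod_j\varphi(y_j)$, with all keys drawn from $\mu$. The right side factors as $\prod_j\Phi(a_j)$, where

$$\Phi(a)=\mathbb E\prod_\omega\varphi_\omega\ge0$$

is computed for a single key with the sets $I_l(a)$. The wirings are independent. By Jensen's inequality, the quantity in the lemma is therefore at most $(\mathbb E_a\Phi(a))^{N'/R}$.

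*Step 2: two copies of a key are rarely both in $H$.* First,

$$\eta:=\mu(H)\le2^T(2^{-8})^{7T/8}=2^{-6T}.$$

Let $\omega$ and $\omega'$ differ in position $l$. The event $|I_l(a)|>T/4$ requires more than $T/(4D)$ clients of $Q_l$ to receive tuples. Its probability is at most $(4eDc_1)^{T/(4D)}=2^{-10T}$.

If $|I_l(a)|\le T/4$, then $y^{\omega'}\in H$ requires at least $5T/8$ ones outside $I_l(a)$. Those bits are independent of $y^\omega$, and they contain that many ones with probability at most $2^T2^{-5T}$. So, averaging over $a$,

$$\Pr(y^\omega\in H,\ y^{\omega'}\in H)\le 2^{-10T}+\eta2^{-4T}\le\pi:=2\cdot2^{-10T}.$$

*Step 3: the first-order terms cancel.* Write $\varphi=b(1-u)$ with $b=(1-z)/(1-\eta)$. The function $u$ vanishes outside $H$. On $H$ we have $|\varphi|\le|z|2^{8T}\le1/2\le|b|$. Hence $|1-u|\le1$ and $|u|\le2$ everywhere. Let $\sigma=\mathbb E_\mu u$. Then $|\sigma|\le2\eta$, and $\mathbb E_\mu\varphi=1$ gives $b=1/(1-\sigma)$.

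Suppose that exactly $j$ of the $R$ copies lie in $H$. Then

$$\Big|\prod_\omega(1-u_\omega)-1+\sum_\omega u_\omega\Big|\le6\binom j2 .$$

Indeed, the left side is zero for $j\le1$ and at most $2+2j$ otherwise. Exactly half of the factors are conjugated, so Step 2 gives

$$\mathbb E_a\Phi(a)\le|b|^R\big(1-R\operatorname{Re}\sigma+3R^2\pi\big).$$

Since $\ln|b|\le\operatorname{Re}\sigma+|\sigma|^2$, this is at most $\exp(4R\eta^2+3R^2\pi)$. Its power $N'/R$ is at most

$$\exp(4N\eta^2+3NR\pi)\le\exp(4\cdot2^{-3T}+6)\le e^7 .\qquad □$$

**Proof of Theorem 6.3.** Choose $D$ with $4(7/8)^D\le\alpha/4$. If the claimed bound fails for a sufficiently small $c$, then

$$s\lceil p/T\rceil\le c_1T/\theta. \tag{5}$$

Let $P(z)$ be the probability that the output contains a planted candidate. It is a polynomial in $z$, with $P(0)=0$ and $0\le P\le1$ on $[0,1]$.

*Step 1: a bound on the disc.* Fix the coins. A *configuration* consists of the $B$ bits and the positions of the held points. A *transcript* lists the configurations after the clients and after the candidates of each pass, followed by the output. There are at most $(2^B(n+1)^s)^{2p}(n+1)^k$ transcripts.

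Fix a transcript. Let $A$ be the set of candidates that it holds at the end of some pass or outputs, so $|A|\le ps+k$. The transcript occurs exactly when each half-pass leads from its listed configuration to the next one, and the last configuration leads to the listed output.

- While clients arrive, and after the last pass, only candidates in $A$ are available. These conditions depend only on the keys and wirings of $A$. So does the condition that an output candidate is planted.
- While candidates arrive, only the clients in the preceding configuration are available. This condition depends only on the edges of these at most $s$ clients.

Fix the keys and wirings of $A$. The total absolute weight of these choices under $\rho_z$ is $(|1-z|+|z|)^{|A|}\le2^{|A|}$. Split the passes into $T$ groups of at most $\lceil p/T\rceil$ each, allowing empty groups. Let $\chi_l$ be the product of the indicators of the second kind in group $l$. By (5), Lemma 6.4 applies to the candidates outside $A$.

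Summing over transcripts and averaging over coins gives $|P(z)|\le2^C$ for $|z|\le z_0$, with an integer

$$C=O\big(ps(B+\log n)+k\log n\big)\le n^{1/120+o(1)}.$$

Here we used $ps\le T^2/\theta$ and $\theta\ge n^{-1/300}$.

*Step 2: slow growth.* By Cauchy's estimate, the coefficients of $x\mapsto P(z_0x)$ are at most $2^C$ in absolute value. Truncate this polynomial at degree $C+1$. For $x\in[0,1/2]$ the error is at most $2^{C+1}x^{C+2}\le x$. So the truncation is bounded by $3/2$ on this interval.

Markov's inequality for polynomials states that a real polynomial of degree $g$, bounded in absolute value by $a$ on an interval of length $\ell$, has derivative at most $2g^2a/\ell$ there. Hence

$$P(z_0x)\le\big(6(C+1)^2+1\big)x\qquad(0\le x\le1/2).$$

For $z^*=2^{-17T/2}$ we obtain $P(z^*)=O(C^22^{-T/2})\le n^{1/60-1/40+o(1)}=o(1)$.

*Step 3: the gap.* Under $\rho_{z^*}$, the expected number of planted candidates is $2^{T/2}=\omega(k)$. Keys are independent of wirings, so (2) gives $\mathrm{OPT}\ge\varepsilon$ with probability $1-o(1)$.

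Also with probability $1-o(1)$, every other candidate has at most $2\theta(7/8)^Dn$ neighbors. The clients have at most $N\le\sqrt n$ neighbors in total. By (1), an output with no planted candidate has

$$f(S)\le k\theta(7/8)^D+o(\varepsilon)\le\alpha\varepsilon/2 .$$

Since $f(S)\le\mathrm{OPT}$ always, the expected ratio conditioned on $\mathrm{OPT}\ge\varepsilon$ is at most $\alpha/2+o(1)$. This is a contradiction. □

**Proof of Corollary 6.5.** Steps 1 and 2 above hold for any $\theta\in[n^{-1/300},1]$ satisfying (5). Take $\theta=\min\{1,a/k\}$ for a constant $a\ge1$. The average $k$-median loss of a nonempty set $S$ is $1-f(S)$. With probability $1-o(1)$, the optimal loss is at most $(1+e^{-a})/2+o(1)$, while the output has loss at least $1-a(7/8)^D-o(1)$. Choose $a$, and then $D$, so that the ratio exceeds $\beta$. Then (5) must fail. □

**Proof of Theorem 6.6.** In $t$-party number-on-forehead disjointness, the input is a binary $t\times\ell$ matrix, and player $i$ sees all rows except row $i$. The players must decide whether some column is all ones. Sherstov [17] (see also [15]) proved that this takes $\Omega(\sqrt\ell/(t2^t))$ bits of public-coin communication with error $1/3$.

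Let $\lambda=\log\Lambda$ and $t=\lceil4\lambda\rceil$. By majority amplification and the minimax theorem, there are $\ell=\Lambda^{O(1)}$, with $\ell\ge t$, and two distributions on $t\times\ell$ matrices with the following properties:

- Under $\mathcal D_0$ no column is all ones, and under $\mathcal D_1$ some column is.
- No protocol with $\Lambda^3$ bits distinguishes them with advantage greater than $\Lambda^{-2}$.

Suppose that $s\le cK\log n/\lambda$ for a small $c$. Let $G=\lceil\Lambda^6\rceil$ and $L=\lfloor c_2\log n/\lambda\rfloor$, with the constant $c_2$ small enough that $G\ell^L\le\sqrt n$. Since $\lambda^2\le\log n$, we have $L=\Omega(t)$. Put $a=\ln(16/\alpha)$.

*The instance.* The candidates arrive last and form $G$ groups. All other points are clients. Each group has $L$ matrices, and it has one candidate for each choice of one column from each matrix.

Each client is *attached* to each group with probability $\theta$, and it *marks* each row of each matrix with probability $a/L$, all independently. A client is adjacent to a candidate if it is attached to the candidate's group and the candidate's columns are 1 in all rows that the client marks.

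A set $Q$ of clients *exposes* a group if its attached members jointly mark all rows of some matrix of that group. Fix $Q$ with $|Q|\le s$. For small $c$, more than $L/(2a)$ of its members are attached with probability at most $(2eas\theta/L)^{L/(2a)}\le2^{-t}$. Otherwise each row is marked independently with probability at most $1/2$. So $Q$ exposes each group with probability at most $(L+1)2^{-t}\le2\Lambda^{-3}$, independently across groups.

By Chernoff and union bounds, we can fix the attachments and marks so that the following hold.

1. Every set of at most $s$ clients exposes at most $4G\Lambda^{-3}$ groups. (There are $e^{O(\Lambda^2)}$ sets, and each fails with probability $e^{-\Omega(\Lambda^3)}$.)
2. For every group and every choice of one row from each of its matrices, at most $2\theta e^{-a}n$ attached clients mark none of these rows.
3. For every $k$ distinct groups, at least $2\varepsilon n$ clients are attached to at least one of them.

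Choose $k$ distinct *special* groups uniformly. Draw their matrices from $\mathcal D_1$ and all other matrices from $\mathcal D_0$, independently. By property 3, $\mathrm{OPT}\ge\varepsilon$. By property 2 and (1), an output with no special candidate has value at most $4\varepsilon e^{-a}+o(\varepsilon)\le\alpha\varepsilon/2$.

*The hybrid argument.* Let $\mathcal E$ be the event that at least one of the following occurs:

- In some pass, the clients held when the candidates begin expose a special group.
- A special candidate is held at the end of a pass, or is output.

If all matrices came from $\mathcal D_0$, the special groups would be independent of the run. Then

$$\Pr(\mathcal E)\le k\big(4p\Lambda^{-3}+(ps+k)/G\big)=o(1).$$

Now switch the $kL\le\Lambda$ special matrices to $\mathcal D_1$ one at a time. For each switch, treat that matrix as the players' input and everything else as public. The players decide $\mathcal E$ by posting the configuration after each half-pass, stopping as soon as $\mathcal E$ occurs.

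Until then, any player can simulate the arrival of the clients and the final output step, because no special candidate is held. When the candidates arrive, some row $i$ of the input matrix is marked by none of the held clients attached to its group. So player $i$ can simulate that half-pass. The total cost is $O(p(B+s\log n))\le\Lambda^3$ bits.

Each switch therefore changes $\Pr(\mathcal E)$ by at most $\Lambda^{-2}$. Hence $\Pr(\mathcal E)=o(1)$ on the real instance, and the expected ratio is at most $\alpha/2+o(1)$. This is a contradiction. □
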